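\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\NF}{\mathsf{NF}}
\newcommand{\BP}{\mathsf{BP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Sparse Recovery\\ from a Mixture of Linear Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mixture of two linear regressions with designed features, each query returns a noisy linear measurement of one of two unknown vectors, without saying which. Mazumdar and Pal (2020) showed that sparse approximations of both vectors can be found with a number of queries that is nearly linear in the sparsity and polynomial in the noise level. Their proof combines three estimators for Gaussian mixtures, a test that chooses among them, and a consistency check that matches the estimates across queries. We give a short proof of their theorem with one estimator, computed from two sample quartiles, and one comparison for each measurement. The resulting algorithm is efficient and non-adaptive, and its query bound is slightly smaller.
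\end{abstract}

\section{Introduction}

Let $\beta^1,\beta^2\in\R^n$ be distinct unknown vectors, and write $\Delta=\|\beta^1-\beta^2\|_2$. An oracle answers a query $\x\in\R^n$ with the \emph{sample}
\begin{equation}\label{eq:sample}
y=\ip{\x}{\beta}+\zeta .
\end{equation}
Here $\beta$ is uniform on $\{\beta^1,\beta^2\}$ and $\zeta\sim\cN(0,\sigma^2)$, with $\sigma>0$ known. The two are independent and are drawn afresh at every call. Let $\beta_{(k)}$ be the vector that keeps the $k$ entries of $\beta$ of largest magnitude and is zero elsewhere. Given a precision $\gamma>0$, we want to use few queries to estimate each $\beta^i$, with an error controlled by $\gamma$ and by $\beta^i-\beta^i_{(k)}$.

Long query vectors would drown out the noise, so the strength of the queries has to be accounted for. As in \cite{MP}, we put
\[
\SNR=\max_{\x}\frac{\E\,\ip{\x}{\beta^1-\beta^2}^2}{\sigma^2},
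\qquad \NF=\frac{\gamma}{\sigma},
\]
where the maximum runs over the random query vectors of the algorithm. We work in the regime $\log n\le k\ll n$ of that paper.

\subsection{Most Relevant Works}

Yin et al.~\cite{YPCR} introduced this query model, and Krishnamurthy et al.~\cite{KMMP} extended their results to approximately sparse vectors. In the presence of noise, both papers need the entries of the vectors to lie on a grid. Mazumdar and Pal~\cite{MP} removed that assumption and proved Theorem~\ref{thm:main} below. We know of no other proof of it.

Their algorithm repeats each query and learns the two means of the resulting Gaussian mixture. A preliminary test selects the EM algorithm, the method of moments, or a single Gaussian fit, and the analysis of EM is imported from \cite{DTZ}. The unordered pairs of means are then aligned, by checking the possible matchings against the answers to sums and differences of queries. Since the batchsizes depend on the tests, a further concentration argument is needed to bound the number of queries.

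\subsection{Our Main Result}

We give a new proof of the following theorem.

\begin{theorem}[Theorem 1 of \cite{MP}]\label{thm:main}
There is a universal constant $c$ for which the following hold.

Case 1. If $\gamma<\Delta/2$, then
\[
O\Bigg(k\log n\log k\,\Big\lceil\frac{\log k}{\log(\sqrt{\SNR}/\NF)}\Big\rceil
\Big\lceil\frac{1}{\NF^4\sqrt{\SNR}}+\frac1{\NF^2}\Big\rceil\Bigg)
\]
queries suffice to compute $\hat\beta^1,\hat\beta^2$ such that, with high probability, for some permutation $\pi$ of $\{1,2\}$,\footnote{The statement in \cite{MP} applies $\pi$ to the true vector on the left side only. We index so that the tail term belongs to the vector being estimated, as it does in their proof.}
\[
\|\hat\beta^{\pi(i)}-\beta^i\|_2\le \frac{c\,\|\beta^i-\beta^i_{(k)}\|_1}{\sqrt k}+O(\gamma),\qquad i=1,2 .
\]

Case 2. If $\gamma=\Omega(\Delta)$, then $O\big(k\log n\,\lceil (\log k)/\SNR\rceil\big)$ queries suffice to compute one vector $\hat\beta$ that, with high probability, satisfies this bound for both $i=1$ and $i=2$.
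\end{theorem}

Our query vectors have the same distributions as those of \cite{MP}, so the $\SNR$ is the same: $2\Delta^2/\sigma^2$ in Case 1 and $\Delta^2/\sigma^2$ in Case 2. The proof gives a little more than the statement. In Case 1 it replaces $\NF^4$ by $\NF^3$, and in Case 2 it removes the $\log k$. The failure probability is $O(1/(k\log n))$, and all queries are fixed before any answer is seen.

\begin{remark}[Knowledge of the gap]
In Case 1 we use $\Delta$ to set parameters, as does \cite[Algorithm 7]{MP}. Appendix~\ref{app:gap} shows that the theorem also holds when $\Delta$ is unknown.
\end{remark}

\subsection{Other Relevant Works}

Several of our ingredients have appeared before. The design in which each measurement vector is added to and subtracted from a few candidate reference vectors is that of \cite{KMMP,MP}. Related interference measurements are used in phase retrieval \cite{ABFM}. The noiseless algorithm of \cite{KMMP} already reads labels from the order of the answers, using Vandermonde queries.

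Daskalakis, Tzamos and Zampetakis~\cite{DTZ} estimate the center of a mixture by the midpoint of its quartiles, and this is the single Gaussian fit of \cite{MP}. The interquartile range is a classical estimate of scale, used for one Gaussian component in \cite{DK}. Rates for mixtures that improve with the separation are also known; see \cite{WY}. For more than two vectors, the related problem of support recovery is studied in \cite{GMP}.

\subsection{Technical Contributions}

Two observations shorten the proof.

First, the two quartiles of a batch determine both means. Their midpoint is the center of the mixture, and their distance is an increasing function of the gap between the means. One lower bound on the derivative of this function covers every noise level.

Second, no matching of means is needed. Suppose that $\beta^1$ gives the larger mean at a query $\z$. The signed gaps at $\z+\x$ and $\z-\x$ average to the signed gap at $\z$. So at whichever of these two queries has the wider gap, $\beta^1$ again gives the larger mean, and the gap is at least that of $\z$. We keep that query and discard the other. This labels the means, and it also ensures that we never have to resolve two nearly equal means. A single batchsize therefore serves for all queries.

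Section~\ref{sec:overview} describes the algorithm. Sections~\ref{sec:batch} and~\ref{sec:align} prove the two observations, and Sections~\ref{sec:case1} and~\ref{sec:case2} deduce the theorem. Besides the inequalities of Hoeffding and Chebyshev, we cite only the standard compressed sensing theorem for one vector, which is also the last step in \cite{MP}.

\section{Main Results}

\subsection{Overview of the Algorithm}\label{sec:overview}

Let $m=\lceil c_sk\log n\rceil$ for a large absolute constant $c_s$. Since $\log n\le k$, we have $\log m=O(\log k)$. Draw $\x^1,\dots,\x^m$ independently from $\cN(\mathbf 0,\mathbf I_n)$, and let $\mathbf A$ be the matrix with rows $\x^i/\sqrt m$. For $\mathbf u\in\R^m$ and $\theta\ge0$, let $\BP(\mathbf u,\theta)$ be a solution of the basis pursuit problem
\[
\min_{\mathbf w\in\R^n}\|\mathbf w\|_1\quad\text{subject to}\quad\|\mathbf A\mathbf w-\mathbf u/\sqrt m\|_2\le\theta .
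\]
The restricted isometry property of Gaussian matrices \cite{BDDW} and the recovery theorem of Cand\`es~\cite{Candes} give the following.

\begin{theorem}[Compressed sensing \cite{BDDW,Candes}]\label{thm:cs}
There is a universal constant $c$ such that, with probability $1-e^{-\Omega(m)}$, all $\beta,\mathbf u,\theta$ with $\|\mathbf A\beta-\mathbf u/\sqrt m\|_2\le\theta$ satisfy
\[
\|\BP(\mathbf u,\theta)-\beta\|_2\le\frac{c\,\|\beta-\beta_{(k)}\|_1}{\sqrt k}+c\,\theta .
\]
\end{theorem}

It is therefore enough to estimate the numbers $\ip{\x^i}{\beta^1}$ and $\ip{\x^i}{\beta^2}$ with consistent labels. Define the \emph{center} and the signed \emph{half-gap} of a query by
\[
\mu(\x)=\tfrac12\ip{\x}{\beta^1+\beta^2},\qquad a(\x)=\tfrac12\ip{\x}{\beta^1-\beta^2},
\]
so that $\ip{\x}{\beta^1}=\mu(\x)+a(\x)$ and $\ip{\x}{\beta^2}=\mu(\x)-a(\x)$.

A \emph{batch} at $\x$ consists of $T$ samples with the query $\x$. From it we will compute an estimate $\hat\mu(\x)$ of $\mu(\x)$ and an estimate $\hat a(\x)$ of $\max\{|a(\x)|,\rho\}$. Here $\rho>0$ is a threshold below which we do not try to resolve the half-gap. Our estimates of the upper and the lower mean are
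\[
U(\x)=\hat\mu(\x)+\hat a(\x),\qquad L(\x)=\hat\mu(\x)-\hat a(\x).
\]
Algorithm~\ref{algo:main} is the whole procedure for Case 1.

\begin{algorithm}[htbp]
\caption{\textsc{Keep the wider query}}\label{algo:main}
\begin{algorithmic}[1]
\STATE Set $\epsilon=\gamma/8$, $\rho=\sqrt{\epsilon\Delta}/4$, $r=\lceil 2\log m/\log(\Delta/\gamma)\rceil$ and $\eta=1/(3rm^2)$. Take $T$ from Lemma~\ref{lem:batch}.
\STATE Draw $\x^1,\dots,\x^m,\z^1,\dots,\z^r$ independently from $\cN(\mathbf 0,\mathbf I_n)$.
\STATE Take a batch at every $\z^j$ and at every $\z^j\pm\x^i$.
\STATE Let the \emph{anchor} $\z$ be a vector $\z^j$ with the largest $\hat a(\z^j)$.
\STATE For each $i$, choose $s_i\in\{-1,1\}$ to maximize $\hat a(\z+s_i\x^i)$, and set
\[
u_i=s_i\big(U(\z+s_i\x^i)-U(\z)\big),\qquad v_i=s_i\big(L(\z+s_i\x^i)-L(\z)\big).
\]
\STATE Return $\hat\beta^1=\BP(\mathbf u,\gamma)$ and $\hat\beta^2=\BP(\mathbf v,\gamma)$.
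\end{algorithmic}
\end{algorithm}

\subsection{Recovering the Means from a Batch}\label{sec:batch}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $b\ge0$, the mixture $\frac12\cN(-b,1)+\frac12\cN(b,1)$ has distribution function
\[
F_b(t)=\tfrac12\big(\Phi(t-b)+\Phi(t+b)\big).
\]
By symmetry its quartiles are $\pm Q(b)$, where $F_b(Q(b))=3/4$. Equivalently, $Q(b)$ is the median of a folded normal distribution. We need two elementary facts about it.

\begin{lemma}\label{lem:Q}
For $b\ge0$ we have $\max\{b,\frac12\}<Q(b)<b+1$ and $Q'(b)\ge b/(b+2)$.
\end{lemma}

\begin{proof}
The bounds on $Q$ follow from
\[
F_b(b)=\tfrac14+\tfrac12\Phi(2b)<\tfrac34,\qquad
F_b(\tfrac12)\le\tfrac12+\tfrac12\varphi(0)<\tfrac34,\qquad
F_b(b+1)\ge\Phi(1)>\tfrac34 .
\]
Implicit differentiation of $\Phi(Q-b)+\Phi(Q+b)=3/2$ gives
\[
Q'(b)=\frac{\varphi(Q-b)-\varphi(Q+b)}{\varphi(Q-b)+\varphi(Q+b)}
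=\frac{e^{2bQ}-1}{e^{2bQ}+1}\ge\frac{b}{b+2},
\]
because $e^{2bQ}\ge e^b\ge1+b$.
\end{proof}

Given a batch at $\x$, let $q_-$ and $q_+$ be its $\lceil T/4\rceil$-th and $\lceil 3T/4\rceil$-th smallest samples. Define $\hat\mu(\x)$ and $\hat a(\x)\ge\rho$ by
\begin{equation}\label{eq:estimator}
\hat\mu(\x)=\frac{q_++q_-}{2},\qquad
Q\Big(\frac{\hat a(\x)}{\sigma}\Big)=\max\Big\{\frac{q_+-q_-}{2\sigma},\;Q\Big(\frac\rho\sigma\Big)\Big\}.
\end{equation}
By Lemma~\ref{lem:Q}, the function $Q$ is continuous, strictly increasing and unbounded. So the second equation has a unique solution, which can be found by bisection.

\begin{lemma}\label{lem:batch}
Let $\epsilon,\rho>0$ and $0<\eta\le1/2$. There is a batchsize
\[
T=O\Big(\Big(1+\frac{\sigma^2}{\epsilon^2}+\frac{\sigma^4}{\epsilon^2\rho^2}\Big)\log\frac1\eta\Big),
\]
depending only on $\sigma,\epsilon,\rho,\eta$, such that for every fixed query $\x$, with probability at least $1-\eta$,
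\begin{equation}\label{eq:accurate}
|\hat\mu(\x)-\mu(\x)|\le\epsilon\qquad\text{and}\qquad\big|\hat a(\x)-\max\{|a(\x)|,\rho\}\big|\le\epsilon .
\end{equation}
\end{lemma}

We call a batch \emph{accurate} if it satisfies \eqref{eq:accurate}.

\begin{proof}
After dividing the samples, $\epsilon$ and $\rho$ by $\sigma$, we may assume $\sigma=1$. Write $\mu=\mu(\x)$ and $b=|a(\x)|$, so that a sample has distribution function $F_b(t-\mu)$. Put
\[
\kappa=\frac{\rho}{\rho+2},\qquad\delta=\min\{1,\kappa\epsilon\},\qquad T=\big\lceil800\,\delta^{-2}\log(8/\eta)\big\rceil .
\]
This $T$ has the stated order, since $\delta^{-2}\le1+2/\epsilon^2+8/(\epsilon\rho)^2$.

Because $b<Q(b)<b+1$, the density of a sample is at least $\varphi(2)/2>1/40$ within distance $1$ of either quartile $\mu\pm Q(b)$. Moving by $\delta$ from a quartile therefore changes the distribution function by more than $\delta/40$. By Hoeffding's inequality, the empirical distribution function is within $\delta/40$ of the true one at all four points $\mu\pm Q(b)\pm\delta$, except with probability $8e^{-T\delta^2/800}\le\eta$. On this event $q_\pm$ is within $\delta$ of $\mu\pm Q(b)$, so
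\[
|\hat\mu(\x)-\mu|\le\delta\le\epsilon,\qquad\big|\tfrac12(q_+-q_-)-Q(b)\big|\le\delta .
\]
Taking the maximum with $Q(\rho)$ does not increase distances, so $|Q(\hat a(\x))-Q(\max\{b,\rho\})|\le\delta$. Since $Q'\ge\kappa$ on $[\rho,\infty)$, we get $|\hat a(\x)-\max\{b,\rho\}|\le\delta/\kappa\le\epsilon$.
\end{proof}

\subsection{Alignment}\label{sec:align}

The next lemma is deterministic, and it holds for every vector $\x$.

\begin{lemma}\label{lem:align}
Suppose that $\epsilon\le\rho$, that $a(\z)\ge2\rho$, and that the batches at $\z$ and $\z\pm\x$ are accurate. Let $s\in\{-1,1\}$ maximize $\hat a(\z+s\x)$. Then
\[
\big|s\big(U(\z+s\x)-U(\z)\big)-\ip{\x}{\beta^1}\big|\le4\epsilon,\qquad
\big|s\big(L(\z+s\x)-L(\z)\big)-\ip{\x}{\beta^2}\big|\le4\epsilon .
\]
\end{lemma}

\begin{proof}
Let $p=a(\z+s\x)$. We claim that $p\ge\rho$. If $p<\rho$, then by linearity
\[
a(\z-s\x)=2a(\z)-p\ge4\rho-p>\max\{|p|,\rho\}+2\rho .
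\]
As $\epsilon\le\rho$, accuracy now gives $\hat a(\z-s\x)>\hat a(\z+s\x)$, contrary to the choice of $s$.

Thus $\max\{|a(\mathbf w)|,\rho\}=a(\mathbf w)$ for both $\mathbf w=\z$ and $\mathbf w=\z+s\x$. By \eqref{eq:accurate}, at these two queries $U(\mathbf w)$ is within $2\epsilon$ of $\ip{\mathbf w}{\beta^1}$ and $L(\mathbf w)$ is within $2\epsilon$ of $\ip{\mathbf w}{\beta^2}$. Subtracting and multiplying by $s$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} ($\gamma<\Delta/2$)}\label{sec:case1}

Run Algorithm~\ref{algo:main}. Since $\Delta>2\gamma=16\epsilon$, we have $\epsilon\le\rho$ and $r=O(\log m)$.

\paragraph{Correctness.}
There are $r(2m+1)\le3rm$ batches. By Lemma~\ref{lem:batch}, applied conditionally on the query vectors, all of them are accurate except with probability $3rm\eta=1/m$.

Each $a(\z^j)$ has the law $\cN(0,\Delta^2/4)$, whose density is less than $1/\Delta$. Hence
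\[
\Pr\big(|a(\z^j)|<4\rho\text{ for all }j\big)\le(8\rho/\Delta)^r\le(\gamma/\Delta)^{r/2}\le1/m .
\]

Outside these two failure events, the anchor has $\hat a(\z)\ge4\rho-\epsilon\ge3\rho$. Then \eqref{eq:accurate} gives $\max\{|a(\z)|,\rho\}\ge2\rho$, that is, $|a(\z)|\ge2\rho$. Exchanging the names of $\beta^1$ and $\beta^2$ changes the sign of $a$ and preserves \eqref{eq:accurate}, so we may assume $a(\z)\ge2\rho$. This choice of names is the permutation $\pi$. Lemma~\ref{lem:align} gives
\[
|u_i-\ip{\x^i}{\beta^1}|\le\gamma,\qquad|v_i-\ip{\x^i}{\beta^2}|\le\gamma\qquad\text{for all }i .
\]
So $\|\mathbf A\beta^1-\mathbf u/\sqrt m\|_2\le\gamma$ and $\|\mathbf A\beta^2-\mathbf v/\sqrt m\|_2\le\gamma$. Theorem~\ref{thm:cs} yields the error bound, with total failure probability $O(1/m)$.

\paragraph{Number of queries.}
We have $\epsilon^2\rho^2=\Theta(\gamma^3\Delta)$ and $\log(1/\eta)=O(\log k)$. The number of queries is therefore
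\[
r(2m+1)T=O\Bigg(k\log n\log k\,\Big\lceil\frac{\log k}{\log(\Delta/\gamma)}\Big\rceil
\Big\lceil\frac{\sigma^4}{\gamma^3\Delta}+\frac{\sigma^2}{\gamma^2}\Big\rceil\Bigg).
\]
Here $\SNR=2\Delta^2/\sigma^2$. As $\Delta/\gamma>2$, we have $\log(\Delta/\gamma)=\Theta(\log(\sqrt{\SNR}/\NF))$. Also $\sigma^2/\gamma^2=1/\NF^2$ and $\sigma^4/(\gamma^3\Delta)=\sqrt2/(\NF^3\sqrt{\SNR})$. If $\NF\le1$, the last quantity is at most $\sqrt2/(\NF^4\sqrt{\SNR})$. If $\NF>1$, it is less than $\gamma/\Delta<1$ and is absorbed by the ceiling. This proves Case 1.\qed

\subsection{Proof of Theorem \ref{thm:main} ($\gamma=\Omega(\Delta)$)}\label{sec:case2}

Let $\Delta\le K\gamma$ for a constant $K$. Query each $\x^i$ exactly $T=\lceil\sigma^2/\gamma^2\rceil$ times, and let $u_i$ be the average of the answers. By \eqref{eq:sample}, $u_i$ is a convex combination of $\ip{\x^i}{\beta^1}$ and $\ip{\x^i}{\beta^2}$, plus a noise term $\bar\zeta_i\sim\cN(0,\sigma^2/T)$. So for both $\ell=1$ and $\ell=2$,
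\[
|u_i-\ip{\x^i}{\beta^\ell}|\le|\ip{\x^i}{\beta^1-\beta^2}|+|\bar\zeta_i| .
\]
The vectors $(\ip{\x^i}{\beta^1-\beta^2})_i$ and $(\bar\zeta_i)_i$ have independent centered Gaussian entries, of variance $\Delta^2$ and at most $\gamma^2$ respectively. By Chebyshev's inequality, a $\chi^2_m$ variable exceeds $4m$ with probability less than $1/m$. Hence, except with probability $2/m$,
\[
\|\mathbf A\beta^\ell-\mathbf u/\sqrt m\|_2\le2\Delta+2\gamma\le2(K+1)\gamma,\qquad \ell=1,2 .
\]
By Theorem~\ref{thm:cs}, the vector $\hat\beta=\BP(\mathbf u,2(K+1)\gamma)$ satisfies both error bounds. Since $\SNR=\Delta^2/\sigma^2$, the number of queries is $mT\le m\lceil K^2/\SNR\rceil=O(k\log n\,\lceil1/\SNR\rceil)$. This proves Case 2.\qed

\section{Conclusion}

The theorem of Mazumdar and Pal reduces to ordinary compressed sensing through two quartiles for each batch and one comparison for each measurement. In Case 1 the reduction needs anti-concentration only for the anchor, since Lemma~\ref{lem:align} applies to the rows of any sensing matrix. Both steps use that there are exactly two components, and the quartile estimator uses that their weights are equal. We do not know an equally short argument for three or more vectors.

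\appendix

\section{Case 1 When $\Delta$ Is Unknown}\label{app:gap}

The proof above does not depend on this appendix. Here we use adaptive queries to dispense with the knowledge of $\Delta$, and the factor $r$ disappears as well.

\begin{theorem}
Suppose $\gamma<\Delta/2$. There is an algorithm that is given only $n,k,\sigma,\gamma$, has $\SNR=\Theta(\Delta^2/\sigma^2)$, and with probability $1-O(1/m)$ attains the error bound of Case 1 using
\[
O\Big(k\log n\log k\,\Big\lceil\frac1{\NF^4\sqrt{\SNR}}+\frac1{\NF^2}\Big\rceil\Big)
\]
queries.
\end{theorem}

\begin{proof}
Let $\epsilon=\gamma/8$ and $\eta=m^{-2}$. Every batch uses the current value of $\rho$ and the corresponding batchsize from Lemma~\ref{lem:batch}.
\begin{enumerate}
\item Set $\rho=\max\{\sigma,\epsilon\}$ and take a batch at each $\x^i$. If fewer than half of them have $\hat a(\x^i)\ge3\rho$, reset $\rho=\epsilon$ and replace these $m$ batches by new ones.
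\item Choose $\z$ uniformly from the $\lceil m/2\rceil$ vectors $\x^i$ with the largest $\hat a(\x^i)$. Take a batch at every $\z\pm\x^i$, and finish with lines 5 and 6 of Algorithm~\ref{algo:main}.
\end{enumerate}

\emph{Correctness.} There are at most $4m$ batches, and each is accurate with probability at least $1-\eta$ given the past. Also $\Pr(|a(\x^i)|\ge\Delta/4)=2\Phi(-1/2)>0.6$. By Hoeffding's inequality, at least half of the $\x^i$ have $|a(\x^i)|\ge\Delta/4$, except with probability $e^{-m/50}$. Assume that this holds and that all batches are accurate.

Whenever $16\rho\le\Delta$, these $\x^i$ have $\hat a(\x^i)\ge4\rho-\epsilon\ge3\rho$. This applies after a reset, because $16\epsilon<\Delta$. So with or without a reset, at least half of the $\x^i$ have $\hat a(\x^i)\ge3\rho$ at the end of the first step. Hence $\hat a(\z)\ge3\rho$, and the error bound follows exactly as in Section~\ref{sec:case1}.

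\emph{Number of queries.} Before a reset, $\rho\ge\sigma$ and $T=O(\lceil\sigma^2/\gamma^2\rceil\log k)$. A reset requires $\Delta<16\max\{\sigma,\epsilon\}$, and so $\Delta<16\sigma$. After it, $T=O(\lceil\sigma^2/\gamma^2+\sigma^4/\gamma^4\rceil\log k)$, where $\sigma^4/\gamma^4\le16\sigma^5/(\gamma^4\Delta)$. The total is thus $O(m\log k\,\lceil\sigma^5/(\gamma^4\Delta)+\sigma^2/\gamma^2\rceil)$.

\emph{Signal-to-noise ratio.} Whatever happens in the first step, each $\x^j$ becomes the anchor with conditional probability at most $2/m$. Therefore $\E\,a(\z)^2\le2\,\E\,a(\x^1)^2$, and $\E\,a(\z\pm\x^i)^2\le6\,\E\,a(\x^1)^2$. Thus $\Delta^2/\sigma^2\le\SNR\le6\Delta^2/\sigma^2$, and the total above is the stated bound. If $\SNR\le2\Delta^2/\sigma^2$ is wanted, halve every query vector. This is equivalent to doubling $\sigma$ and changes only the constants.
\end{proof}

\end{document}
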